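# Transformers with CoT Discover Heavy-Ball Acceleration in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that reasons by chain of thought (CoT) can end up with a better algorithm than the one it was taught. Cai and Cao (2026) proved this for in-context linear regression: a linear attention layer, trained first on gradient-descent trajectories and then on the true weights, comes to follow the Heavy-Ball method. For relative accuracy $\epsilon$, their theorem needs dimension $\exp(\Omega(\log^4(1/\epsilon)))$, aspect ratio at most $0.1$, and polynomial training time. We study the same model and the same two gradient flows, and prove matching upper and lower bounds. In their setting, dimension $\exp(O(\log^2(1/\epsilon)))$ and polylogarithmic time suffice, and the exponent $2$ is optimal for polynomial-time training. Dimension $O(\log(1/\epsilon))$ suffices if the teacher is optimally tuned and the aspect ratio is at most $0.45$. It also suffices at every aspect ratio below one if the value matrix starts large. No minimizer of the training loss attains accuracy $\epsilon$ in a dimension of smaller order.

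## 1 Introduction

In-context linear regression is a standard test case for understanding which algorithms transformers learn. Linear attention can execute gradient descent on its context (von Oswald et al., 2023), and training finds such solutions (Ahn et al., 2023; Zhang et al., 2024). With CoT and a gradient-descent teacher, one layer learns to take a gradient step per reasoning token (Huang et al., 2025).

Cai and Cao (2026) showed that the student can overtake this teacher. After a second stage of training on the true weights, its reasoning steps approximate the optimal time-varying Heavy-Ball method. Their theorem has three quantitative limits. It treats only $\Theta((\log d)^{1/4})$ reasoning steps in dimension $d$, which forces $d$ to be super-polynomial in $1/\epsilon$, a requirement they point out is strong. Its second-stage rate is polynomial. It also needs ten context examples per dimension. We ask: *what dimension, reasoning length and training time does the discovery really need?*

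Our contributions are the following.

- **Longer reasoning and faster training.** We prove exponential convergence of both stages for horizons up to a constant multiple of $d$, under an explicit condition on the teacher and the initialization. The condition includes the whole setting of Cai and Cao, and it can be met at every aspect ratio $d/n<1$. The required dimension drops to $\exp(O(\log^2(1/\epsilon)))$ in their setting, and to $O(\log(1/\epsilon))$ with a tuned teacher or a large initialization.

- **Matching lower bounds.** A minimizer tracks Heavy-Ball to accuracy $\epsilon$ only if its horizon lies between $\Omega(\log(1/\epsilon))$ and $O(d)$. Accurate near-minimizers have weights of size $\exp(\Omega(\log^2(1/\epsilon)))$. Hence, from a constant initialization, the dimension and the training time cannot both be polynomial in $1/\epsilon$.

- **An analysis that is uniform in the horizon.** We keep the polynomial reduction of Cai and Cao and replace their estimates. The new parts are a spectral comparison up to degree $\Theta(d)$, a landscape result for all aspect ratios below one, and a first-stage analysis whose escape from the saddle does not depend on the horizon.

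## 2 Preliminaries

The task, model and losses are those of Cai and Cao (2026).

### 2.1 In-Context Weight Prediction with CoT

**Task.** Draw $\mathbf w^\star,\mathbf x_1,\dots,\mathbf x_n$ independently from $N(0,\mathbf I_d)$, and let $y_i=\mathbf x_i^\top\mathbf w^\star$. The model sees the pairs $(\mathbf x_i,y_i)$ and must output $\mathbf w^\star$. Put $\mathbf S=n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$ and $r=d/n$.

**Model.** Fix a horizon $T$. Tokens have five blocks, of sizes $(d,1,d,1,T)$. The data tokens are $n^{-1/2}(\mathbf x_i,y_i,0,0,0)$. Reasoning token $t$ is $(0,0,\mathbf w_t,1,\mathbf e_t)$, where $\mathbf e_0,\dots,\mathbf e_{T-1}$ is the standard basis of $\mathbb R^T$ and $\mathbf w_0=0$. The columns of $\mathbf Z_t$ are the data tokens followed by reasoning tokens $0,\dots,t$. The next iterate $\mathbf w_{t+1}$ is the third block of the last column of
$$\mathbf Z_t+\mathbf V\mathbf Z_t\mathbf Z_t^\top\mathbf W\mathbf Z_t .$$

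### 2.2 Two-Stage Training

**Stage 1.** The teacher runs $\mathbf w^{\rm GD}_{t+1}=\mathbf w^{\rm GD}_t-\eta_0\mathbf S(\mathbf w^{\rm GD}_t-\mathbf w^\star)$ from zero. Let $\widehat{\mathbf w}_{t+1}$ be the model's output when the reasoning tokens hold the teacher's iterates. We run gradient flow in $(\mathbf V,\mathbf W)$, with time variable $\tau$, on
$$\mathcal L_{\rm GD}=\frac1{2T}\sum_{t=1}^T\mathbb E\|\widehat{\mathbf w}_t-\mathbf w_t^{\rm GD}\|^2 .$$

**Stage 2.** From a switching time $\tau_1$ on, the model reads its own iterates, and we run gradient flow on
$$\mathcal L=\frac1{2T}\sum_{t=1}^T\mathbb E\|\mathbf w_t-\mathbf w^\star\|^2 .$$

## 3 Main Results

The benchmark is the Heavy-Ball iteration (Polyak, 1964)
$$\mathbf w^{\rm HB}_{t+1}=\mathbf w^{\rm HB}_t-\alpha_t\mathbf S(\mathbf w^{\rm HB}_t-\mathbf w^\star)+\beta_t(\mathbf w^{\rm HB}_t-\mathbf w^{\rm HB}_{t-1}),\qquad \mathbf w_0^{\rm HB}=0,\quad\beta_0=0,$$
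with the coefficients that minimize $\sum_{t\le T}\mathbb E\|\mathbf w_t^{\rm HB}-\mathbf w^\star\|^2$. Like Cai and Cao, we measure
$$\mathrm{err}_t=\frac{\mathbb E\|\mathbf w_{t+1}-\mathbf w^{\rm HB}_t\|^2}{\mathbb E\|\mathbf w^{\rm HB}_t-\mathbf w^\star\|^2}.$$
We call the model *$\epsilon$-accurate* if $\mathrm{err}_t\le\epsilon$ for all $T/2\le t<T$.

Split $\mathbf V$ and $\mathbf W$ into $5\times5$ blocks. Let $\mathcal M$ be the space in which $\mathbf V_{31},\mathbf V_{33},\mathbf W_{13}$ are multiples of $\mathbf I_d$, the blocks $\mathbf W_{ij}$ with $i\in\{2,4,5\}$ and $j\in\{4,5\}$ are free, and all other blocks vanish. Training stays in $\mathcal M$. As in the proof of Cai and Cao, the minimum $\mathcal L^\star$ and the word "minimizer" refer to $\mathcal M$.

Fix an arbitrarily small $\zeta>0$. The positive constants $c,C$ depend only on $\zeta$ and may change from line to line. The constant $C_0=C_0(\zeta)$ is large and is chosen last.

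**Assumption 3.1.** Initially $\mathbf V_{33}=v_{33}(0)\mathbf I_d$ with $v_{33}(0)\ge\zeta$, and $\mathbf W_{24}=\sigma\in[-1/\zeta,-\zeta]$. All other blocks start at zero, and $\mathbf W_{33}$ is frozen.

This is the initialization of Cai and Cao, except that $v_{33}(0)$ need not be a constant. We write $\kappa=d\,v_{33}(0)^2$.

**Assumption 3.2.** We have $\zeta\le r\le1-\zeta$, $\ \zeta\le\eta_0\le1/(1+r)$, and $C_0\le T\le d/C_0$.

The step $1/(1+r)$ is the classical optimal step for the limiting spectrum $[(1-\sqrt r)^2,(1+\sqrt r)^2]$. We call this teacher *tuned*. With $S_t=1+r+\dots+r^t$, define
$$\mathrm{Reg}=\frac1{2\eta_0(1-r)}-\frac12-\sum_{t\ge1}\frac{r^t}{S_t}.$$
This number bounds the teacher's limiting cumulative regret against Heavy-Ball.

**Assumption 3.3.** At least one of the following holds:

- (a) $\mathrm{Reg}\le r/(1+r)-\zeta$;
- (b) $\mathrm{Reg}\le1-\zeta$ and $\kappa\ge e^{C_0T^2}$;
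- (c) $v_{33}(0)\ge e^{C_0T^2}$.

For the tuned teacher, $\mathrm{Reg}=\sum_{t\ge1}r^t(1-1/S_t)$. Thus $(1+r)\mathrm{Reg}/r$ increases with $r$, and at $r=0.45$ we have $\mathrm{Reg}<0.3<r/(1+r)$. So, for small $\zeta$, case (a) covers the tuned teacher at any $r\le0.45$.

If $r\le0.1$ and $\eta_0\in[0.4,0.9]$, then $\mathrm{Reg}<0.89$. So case (b) covers the setting of Cai and Cao, for all $T$ up to order $\sqrt{\log d}$. It also covers the values $r=\eta_0=1/2$ of their experiments, where $\mathrm{Reg}<0.93$.

**Theorem 3.4.** Let Assumptions 3.1–3.3 hold, and put $\Lambda=1+e^{C_0T^2}/\kappa$. Switch stages at any time $\tau_1$ with $\mathcal L_{\rm GD}\le e^{-C_0T}$. Then for all $\epsilon_1,\epsilon\in(0,1)$:

- Stage 1 reaches $\mathcal L_{\rm GD}\le\epsilon_1$ within time $CT\Lambda\log(d/\epsilon_1)$.
- In Stage 2 the parameters converge to a minimizer, and
$$\mathcal L(\tau)-\mathcal L^\star\le\frac{Cd}T\exp\Big(-\frac{c(\tau-\tau_1)}{T\Lambda}\Big).$$
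- Once $\tau-\tau_1\ge CT\Lambda\,(T+\log(d/\epsilon))$, we have $\mathcal L-\mathcal L^\star\le\epsilon$, and $\mathrm{err}_t\le\epsilon$ for all $C\log(2/\epsilon)\le t<T$.

A horizon of order $\log(1/\epsilon)$ therefore gives an $\epsilon$-accurate model. In cases (b) and (c) we have $\Lambda\le2$. In the regime of Cai and Cao, their switching threshold $d^{-1/4}$ is below ours for large $d$, so Theorem 3.4 contains their theorem. The table compares the guarantees at $T\asymp\log(1/\epsilon)$ and the smallest admissible dimension.

| Setting | $v_{33}(0)$ | Dimension | Training time |
|---|---|---|---|
| Cai and Cao: $r\le0.1$, $\eta_0\in[0.4,0.9]$ | constant | $e^{O(\log^4(1/\epsilon))}$ | $\mathrm{poly}(d/\epsilon)$ |
| Case (b): the same setting | constant | $e^{O(\log^2(1/\epsilon))}$ | $O(\log^3(1/\epsilon))$ |
| Case (a): tuned teacher, $r\le0.45$ | constant | $O(\log(1/\epsilon))$ | $e^{O(\log^2(1/\epsilon))}$ |
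| Case (c): any $r<1$, any $\eta_0\le1/(1+r)$ | $e^{O(\log^2(1/\epsilon))}$ | $O(\log(1/\epsilon))$ | $O(\log^2(1/\epsilon))$ |

Each of our three rows has exactly one entry of size $e^{O(\log^2(1/\epsilon))}$. The next theorem shows that such an entry is unavoidable, and that the logarithmic dimension is optimal.

**Theorem 3.5.**

(i) Let $\zeta\le r\le1-\zeta$, $d\ge C_0$ and $\epsilon\le1$, and let $T\ge2$ be arbitrary. Minimizers of $\mathcal L$ exist. If one of them is $\epsilon$-accurate, then
$$c\log(1/\epsilon)\le T\le Cd .$$

(ii) Let Assumption 3.2 hold and $\epsilon\le c$. Suppose that a point of $\mathcal M$ is $\epsilon$-accurate and has $\mathcal L-\mathcal L^\star\le\epsilon$. Then $T\ge c\log(1/\epsilon)$ and $2\|\mathbf V\|_2\|\mathbf W\|_F\ge\epsilon^{-T/10}$. If training from Assumption 3.1, with the switching rule of Theorem 3.4, is at such a point at time $\tau$, then
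$$d\,v_{33}(0)^2\,\tau\ \ge\ \exp\big(c\log^2(1/\epsilon)\big).$$

In particular, for these horizons, a guarantee with constant initialization and time $\mathrm{poly}(d/\epsilon)$ must assume $d\ge\exp(\Omega(\log^2(1/\epsilon)))$.

## 4 Proof sketch

This section fixes notation and states the main lemmas. The appendices contain the complete proofs. The lemmas use Assumptions 3.1 and 3.2 only. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $C_0\to\infty$.

On $\mathcal M$, write $\mathbf V_{31}=v\mathbf I$, $\mathbf W_{13}=u\mathbf I$, $\mathbf V_{33}=h\mathbf I$, $\mathbf a=(w_{24},\mathbf w_{25})$ and $\mathbf m=(w_{44},\mathbf w_{45},\mathbf w_{54},\mathbf W_{55})$. Define
$$a_t=w_{24}+\mathbf w_{25}\mathbf e_t,\qquad\theta_t=va_t,\qquad\theta=\theta_0,\qquad x=-vu,$$
$$\Theta_{\ell t}=h\,(w_{44}+\mathbf w_{45}\mathbf e_t+\mathbf e_\ell^\top\mathbf w_{54}+\mathbf e_\ell^\top\mathbf W_{55}\mathbf e_t),\qquad1\le\ell\le t<T .$$
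The following reduction is due to Cai and Cao.

**Lemma 4.1.** On $\mathcal M$ we have $\mathbf w_t=p_t(\mathbf S)\mathbf w^\star$, where $p_0=0$ and
$$p_{t+1}=(1-x\lambda)p_t+\theta_t\lambda+\sum_{\ell=1}^t\Theta_{\ell t}\,p_\ell.\tag{4.1}$$
Both flows exist for all time, stay in $\mathcal M$, and satisfy
$$du^2+\|\mathbf a\|^2=dv^2+\sigma^2,\qquad dh^2=\kappa+\|\mathbf m\|^2.\tag{4.2}$$
In particular,
$$|x|\le v^2+\sigma^2/d,\qquad|\theta_t|\le\sqrt{2d}\,(v^2+\sigma^2/d).\tag{4.3}$$

We use the time $s=\tau/T$ and the losses $J_1=T\mathcal L_{\rm GD}/d$ and $J=T\mathcal L/d$. The Stage 2 flow becomes $(v,u,h)'=-\nabla_{v,u,h}J$ and $(\mathbf a,\mathbf m)'=-d\,\nabla_{\mathbf a,\mathbf m}J$. This is gradient flow for the squared norm $v^2+u^2+h^2+(\|\mathbf a\|^2+\|\mathbf m\|^2)/d$, in which we measure all lengths.

Let $g$ be the speed of the flow. Then $J'=-g^2$, the derivative of $J$ in a unit direction is at most $g$, and the length travelled in time $s$ is at most $\sqrt{sJ(0)}$. The same holds for $J_1$ in Stage 1.

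**The spectrum.** Let $\nu$ be the expected spectral law of $\mathbf S$, and let $\mu$ be the Marchenko–Pastur law with ratio $r$. Inner products and norms of polynomials are in $L^2(\nu)$ unless marked otherwise, so $\mathbb E\|f(\mathbf S)\mathbf w^\star\|^2=d\|f\|^2$. Let $\|f\|_{\rm co}$ be the sum of the absolute values of the coefficients of $f$.

Cai and Cao compare $\nu$ with $\mu$ moment by moment, which works only at low degree. We allow a small exponential loss, and this lets us reach linear degree.

**Lemma 4.2.** Let $\deg f\le t$ with $t\ge1$. For every $\delta>0$ there is $C_\delta$ such that, if $t\le d/C_\delta$,
$$C_\delta^{-1}e^{-\delta t}\|f\|_\mu^2\le\|f\|^2\le C_\delta e^{\delta t}\|f\|_\mu^2.\tag{4.4}$$
There is also a constant $\rho<1$ such that, if $t\le d/C$,
$$C^{-t}\|f\|_{\rm co}\le\|f\|\le C^t\|f\|_{\rm co},\qquad\|(1-\eta_0\lambda)f\|\le\rho\|f\|,\qquad\|\lambda f\|\le C\|f\|.\tag{4.5}$$

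Let $\mathcal P_t=\mathrm{span}\{\lambda,\dots,\lambda^t\}$, with orthogonal projection $\Pi_t$, and let $p_t^\star=\Pi_t1$. Let $q_t\in\mathcal P_{t+1}$ be orthogonal to $\mathcal P_t$ with leading coefficient $(-1)^t$. Put
$$E_t=\|1-p_t^\star\|^2,\qquad b_t=\langle1,q_t\rangle,\qquad N_t=\|q_t\|^2,\qquad\Delta_t=b_t^2/N_t=E_t-E_{t+1}.$$
Note that $b_0=1$ and $N_0=1+(d+1)/n$.

**Lemma 4.3.** For all $t$ we have $\mathbf w_t^{\rm HB}=p_t^\star(\mathbf S)\mathbf w^\star$ and $b_t>0$. For fixed $t$, both $E_t$ and $b_t$ equal $r^t/S_t+o(1)$, and $N_t=r^tS_{t+1}/S_t+o(1)$. For fixed $\delta>0$, large $C_0$ and all $t\le T$,
$$C_\delta^{-1}e^{-\delta t}\le E_t/r^t,\ N_t/r^t\le C_\delta e^{\delta t},\qquad\Delta_t\ge(1-\rho^2)E_t.\tag{4.6}$$

**Stage 1.** The teacher's polynomials are $p_t^{\rm GD}=1-(1-\eta_0\lambda)^t$. The difficulty in this stage is to leave the set $v=0$, which contains saddle points. We use convexity in $(\theta_t,\Theta)$ to compare with a point that fits only a constant number of teacher steps. This makes the escape independent of $T$.

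**Lemma 4.4.** Let $\Lambda_1=1+C^T/\kappa$ and $\bar a=\|\mathbf a\|/\sqrt d$.

(i) Stage 1 reaches $\mathcal L_{\rm GD}\le\epsilon_1$ by time $\tau=CT\Lambda_1\log(d/\epsilon_1)$. Throughout this stage, $|v|+|u|+\bar a\le C\sqrt{\Lambda_1}$. If $\kappa\ge e^{C_0T^2}$, then also $\bar a=o(1)$.

(ii) Whenever $\mathcal L_{\rm GD}\le e^{-C_0T}$ in Stage 1, we have $\theta=\eta_0+o(1)$, $x=\eta_0+o(1)$, $J\le C$, and $\sum_{t<T}E_t-2J\ge1-\mathrm{Reg}-o(1)$.

**Stage 2.** We use the loss decomposition of Cai and Cao. By (4.1), the coefficient of $\lambda^{t+1}$ in $p_{t+1}$ is $\theta(-x)^t$. Hence $p_{t+1}=p_t^\star+\theta x^tq_t+f_t$ for some $f_t\in\mathcal P_t$. Define
$$B(x)=\sum_{t=0}^{T-1}b_tx^t,\quad N(x)=\sum_{t=0}^{T-1}N_tx^{2t},\quad\Phi=\frac{B^2}N,\quad U_1=\sum_{t=0}^{T-1}\|f_t\|^2,\quad U_2=N\Big(\theta-\frac BN\Big)^2 .$$
Both $1-p_t^\star$ and $q_t$ are orthogonal to $\mathcal P_t$, and their inner product is $b_t$. Expanding squares gives, for every $T$,
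$$\mathrm{err}_t=\frac{\theta^2x^{2t}N_t+\|f_t\|^2}{E_t},\tag{4.7}$$
$$Y:=\sum_{t=0}^{T-1}E_t-2J=2\theta B-\theta^2N-U_1=\Phi(x)-U_1-U_2.\tag{4.8}$$
If $\theta x\ne0$, then $p_1,\dots,p_t$ is a basis of $\mathcal P_t$, so the $f_t$ can be prescribed freely through $\Theta$. The minimization therefore reduces to maximizing $\Phi$. Cai and Cao showed that $\Phi$ is unimodal when $r\le0.1$ and $T=\Theta((\log d)^{1/4})$. A variance comparison gives the following for all $r<1$ and all our horizons.

**Lemma 4.5.** There are $\bar x\in[1+c,C]$ and $x^\star\in[\frac1{1+r}+c,\,1-c]$ with the following properties.

(i) On $[0,\bar x]$ we have $1\le B,N\le C$ and $|B'|,|N'|\le C$. Moreover, $2\eta_0B(\eta_0)-\eta_0^2N(\eta_0)\ge\eta_0-o(1)$.

(ii) On $[0,\bar x]$ we have $c|x-x^\star|\le\operatorname{sgn}(x^\star-x)\,\Phi'(x)\le C|x-x^\star|$.

(iii) We have $\Phi\le1/4$ on $[\bar x,\infty)$, and $\Phi\le\Phi(x^\star)-c$ on $(-\infty,0]$.

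Note that $\Phi(0)=1/N_0>1/2$. Put $U_3=\Phi(x^\star)-\Phi(x)$ and $J^\star=T\mathcal L^\star/d$. Then on all of $\mathcal M$,
$$2(J-J^\star)=U_1+U_2+U_3,\qquad U_3\ge c\min\{1,(x-x^\star)^2\}.\tag{4.9}$$
The three terms relax at different speeds.

**Lemma 4.6.** Consider a point of the Stage 2 flow with $J\le C$, $\theta\ge c$ and $c\le x\le\bar x$. With $\omega=e^{CT^2}/\sqrt\kappa$,
$$\sqrt{U_1}\le\omega g,\qquad\sqrt{U_1+U_2}\le(\omega+C\bar a)g,\qquad\sqrt{J-J^\star}\le(\omega+C\bar a+C)g .$$

It remains to keep $\theta$ and $x$ away from zero. The gain $Y$ increases along the flow. By (4.8), $\theta$ is safe once $Y\ge c$, and $x$ is safe once $Y\ge\Phi(0)+c$. In case (a), Stage 2 starts above both levels. In cases (b) and (c), it crosses the remaining levels before the endangered parameter has time to move. A path-length bound then controls $\bar a$ and gives the exponential rate.

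**Lower bounds.** When $T\gg d$, the tail of $\nu$ makes $N_t$ grow factorially. This pushes the optimal $x$ toward zero, and stationarity in $x$ then forces a large late error. When $T\le d/C_0$, accuracy makes $p_1,\dots,p_t$ almost linearly dependent. The next Heavy-Ball step needs exactly the direction that is almost missing, so some $\Theta_{\ell t}$ must be very large.

## 5 Conclusion

Two-stage training discovers Heavy-Ball acceleration in dimension $\Theta(\log(1/\epsilon))$ and converges exponentially fast. It has an intrinsic cost of $\exp(\Theta(\log^2(1/\epsilon)))$, which can be paid in dimension, in training time, or in initialization scale.

We have not removed Assumption 3.3. From a constant initialization, convergence remains open for a poorly tuned teacher in logarithmic dimension, and for aspect ratios close to one. Like the result it improves, our analysis concerns population gradient flow for linear attention on the space $\mathcal M$.

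## Appendix A. Related Works

**Transformers that learn accelerated methods.** The closest work is Cai and Cao (2026), which builds on Huang et al. (2025). The model, Lemma 4.1, the orthogonal decompositions of both losses, the function $\Phi$, and the idea of lifting auxiliary variations to the raw parameters are theirs. Chen et al. (2026) add connections between the loops of a looped transformer and show that the resulting momentum lowers the trained loss. Huang et al. (2026) obtain Chebyshev rates for an attention model that has separate weights in each round and is trained one round at a time. Neither treats joint training of a CoT model whose step size $x$ is shared by all steps, which is the source of our lower bounds.

**Average-case optimization.** The link between optimal momentum methods and orthogonal polynomials is developed by Pedregosa and Scieur (2020). Deift and Trogdon (2019) and Paquette and Trogdon (2020) analyze Krylov methods with the bidiagonal Wishart model, which we also use. Subexponential growth of orthogonal polynomials with nearly constant recurrence coefficients is classical; see Nevai, Totik and Zhang (1991).

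**Gradient flow.** Conservation laws and Polyak–Łojasiewicz inequalities were applied to linear attention by Zhang et al. (2024). Lemma D.1 is a variant of Łojasiewicz's classical bound on the length of a gradient trajectory.

## Appendix B. Proof of Stage 1 convergence

We prove Lemma 4.4(i). Put $\varphi_t=\lambda(1-\eta_0\lambda)^t$, so that $\|\varphi_t\|\le C\rho^t$. Feeding the teacher's iterates into (4.1) gives $J_1=\frac12\sum_{t<T}\|A_t\|^2$, where $A_0=(\theta-\eta_0)\lambda$ and
$$A_t=(x-\eta_0)\varphi_t+(\theta_t-x)\lambda+\sum_{\ell=1}^t\Theta_{\ell t}\,p_\ell^{\rm GD}\qquad(t\ge1).\tag{B.1}$$
Since $\varphi_t-\Pi_t\varphi_t=\eta_0^tq_t$,
$$2J_1=N_0(\theta-\eta_0)^2+\bar N(x-\eta_0)^2+U,\qquad\bar N=\sum_{t=1}^{T-1}\eta_0^{2t}N_t,\quad U=\sum_{t=1}^{T-1}\|\Pi_tA_t\|^2.\tag{B.2}$$
Here $c\le\bar N\le C$ and $J_1(0)\le C$, so $\theta$ and $x$ stay bounded. Expanding in powers of $1-\eta_0\lambda$ and using (4.5) gives
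$$\sum_{\ell\le t}|z_\ell|\le C^t\Big\|\sum_{\ell=1}^tz_\ell\,p_\ell^{\rm GD}\Big\|.\tag{B.3}$$

Let $G_t,G_x,G_{\ell t}$ be the partial derivatives of $J_1$ in $\theta_t,x,\Theta_{\ell t}$. Then
$$G_0=N_0(\theta-\eta_0),\qquad G_{1t}=\eta_0G_t,\qquad G_x=\sum_{t\ge1}\langle A_t,\varphi_t\rangle-\sum_{t\ge1}G_t .$$
The gradients in $(\mathbf w_{25})_0$, $u$, $\mathbf W_{55}$ and $(\mathbf w_{54})_1$, together with $dh^2\ge\kappa$, give
$$\sqrt d\,|vG_0|\le g,\qquad|vG_x|\le g,\qquad\Big(\sum_{\ell,t}G_{\ell t}^2\Big)^{1/2}+\Big|\sum_{t\ge1}G_t\Big|\le\frac{Cg}{\sqrt\kappa}\le\frac{Cg}{\sqrt d}.\tag{B.4}$$
In particular $|G_x|\le C(1+g)$.

**(i) The first reasoning step.** Let $s_0=d^{-1/4}$. We claim that
$$-\int_0^sG_0\le\frac{C\log d}{\sqrt d}\qquad(s\le s_0).\tag{B.5}$$
The flow satisfies
$$a_0'=-2dvG_0-dv\sum_{t\ge1}G_t,\qquad v'=-a_0G_0-\sum_{t\ge1}a_tG_t+uG_x .$$
By (B.4), $|\sum_{t\ge1}a_tG_t|\le C\|\mathbf a\|g/\sqrt d$. Set $y_\pm=-a_0\mp\sqrt{2d}\,v$ and $y_0=(y_-^2+\sigma^2)^{1/2}$. By (4.2), each of $\sqrt d|v|$, $\sqrt d|u|$ and $\|\mathbf a\|$ is at most $C(|y_+|+y_0)$. Therefore
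$$y_\pm'=\mp\sqrt{2d}\,G_0\,y_\pm+O\big((1+g)(|y_+|+y_0)\big),\qquad y_+^2-y_-^2=4\sqrt{2d}\,\theta .$$

Initially $y_+/y_0=1/\sqrt2$. Whenever this ratio lies in $[1/2,1/\sqrt2]$, we have $4\sqrt{2d}\,\theta\le\sigma^2/2$. Then $G_0<0$, and so $(\log(y_+/y_0))'\ge-C(1+g)$. Since $\int_0^{s_0}(1+g)\le C\sqrt{s_0}=o(1)$, the ratio stays above $1/2$ on $[0,s_0]$.

It follows that $(\log y_+)'\ge-\sqrt{2d}\,G_0-C(1+g)$ on this interval. Also $y_+\le C\sqrt d$ there, because the length travelled is bounded. Integration gives (B.5).

**(ii) Escape from $v=0$.** Fix $1\le K<T$. Compare the current point with the point that has the same $x$, has $\bar\theta_0=\eta_0$ and $\bar\theta_t=x$ for $t\ge1$, and has $\bar\Theta$ defined by
$$\sum_\ell\bar\Theta_{\ell t}\,p_\ell^{\rm GD}=-\mathbf 1\{t\le K\}\,(x-\eta_0)\,\Pi_t\varphi_t .$$
By (B.3), $\|\bar\Theta\|_F\le C^K$. The loss at this point is at most $\frac12\bar N(x-\eta_0)^2+\delta_K$, where $\delta_K=C\sum_{K<t<T}\rho^{2t}$.

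The loss is convex in $((\theta_t)_t,\Theta)$. By homogeneity,
$$\sum_t\theta_tG_t+\sum_{\ell,t}\Theta_{\ell t}G_{\ell t}=-\frac{(\|\mathbf a\|^2+\|\mathbf m\|^2)'}{2d}.$$
Convexity and (B.4) now give
$$J_1-\frac{\bar N}2(x-\eta_0)^2+\frac{(\|\mathbf a\|^2+\|\mathbf m\|^2)'}{2d}\le\delta_K-\eta_0G_0+\frac{C^Kg}{\sqrt\kappa}.\tag{B.6}$$

Choose a constant $K$ with $\delta_K\le\eta_0^2/8$, and average (B.6) over $[0,s_0]$, where $x=o(1)$. By (B.5) and monotonicity of $J_1$,
$$J_1(s)\le J_\circ+\eta_0^2/4\quad\text{for }s\ge s_0,\qquad\text{where }J_\circ=\bar N\eta_0^2/2 .$$
On the other hand, (B.2) gives $J_1\ge J_\circ+\eta_0^2/2-C(|\theta|+|x|)$. Thus $|\theta|+|x|\ge c$ for $s\ge s_0$, and (4.3) yields
$$v^2\ge c\,(|x|+d^{-1/2})\qquad(s\ge s_0).\tag{B.7}$$

**(iii) The rate.** Let $s\ge s_0$. By (B.4) and (B.7), $|G_0|\le Cd^{-1/4}g$. Write $\Pi_tA_t=\sum_\ell z_\ell p_\ell^{\rm GD}$. Then $\|\Pi_tA_t\|^2=\sum_\ell z_\ell G_{\ell t}$, so (B.3) and (B.4) give $U\le C^Tg^2/\kappa$. Finally,
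$$G_x=\bar N(x-\eta_0)+\sum_{t\ge1}\langle\Pi_tA_t,\varphi_t\rangle-\sum_{t\ge1}G_t ,$$
so $(x-\eta_0)^2\le C(v^{-2}+\Lambda_1)g^2$.

Put $\Omega=|J_1-J_\circ|+d^{-1/2}$. These bounds, with (B.2) and (B.7), give
$$J_1\le C(v^{-2}+\Lambda_1)g^2,\qquad\Omega\le C\Lambda_1g^2+Cv^2 .$$
By the second inequality, either $g^2\ge c\Omega/\Lambda_1$ or $v^2\ge c\Omega$. Since $J_1$ and $\Omega$ are bounded, in both cases
$$-J_1'=g^2\ge cJ_1\Omega/\Lambda_1 .$$
Recall that $J_\circ\ge c$. The time needed to reach $J_1\le\epsilon_1/d$, and the total length, are therefore at most
$$s_0+\int_{\epsilon_1/d}^C\frac{C\Lambda_1\,\mathrm dj}{j\,(|j-J_\circ|+d^{-1/2})}\le C\Lambda_1\log\frac d{\epsilon_1}\quad\text{and}\quad C+\int_0^C\frac{C\sqrt{\Lambda_1}\,\mathrm dj}{\sqrt{j\,|j-J_\circ|}}\le C\sqrt{\Lambda_1}.$$
This proves the first two claims of Lemma 4.4(i).

**(iv) The size of $\mathbf a$.** Take $K=T-1$ in (B.6). Then $\delta_K=0$, and $J_1\ge\frac12\bar N(x-\eta_0)^2$ by (B.2). Integrate, using (B.5) before $s_0$ and $|G_0|\le Cd^{-1/4}g$ afterwards. This gives
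$$\bar a^2\le\frac{C\log d}{\sqrt d}+C\Big(d^{-1/4}+\frac{C^T}{\sqrt\kappa}\Big)\sqrt{\Lambda_1},$$
which is $o(1)$ when $\kappa\ge e^{C_0T^2}$. ∎

## Appendix C. Handoff from Stage 1 to Stage 2

We prove Lemma 4.4(ii). Put $\varepsilon^2=Te^{-C_0T}/d$, so that $J_1\le\varepsilon^2$. By (B.2), $|\theta-\eta_0|+|x-\eta_0|\le C\varepsilon$. Applying (B.3) to $A_t-(x-\eta_0)\varphi_t$ gives
$$\Big|\Theta_{1t}+\frac{\theta_t-x}{\eta_0}\Big|+\sum_{\ell=2}^t|\Theta_{\ell t}|\le C^T\varepsilon\le1 .$$
By (4.3) and Lemma 4.4(i), $|\theta_t|\le C^T\sqrt d$. Hence $|\Theta_{1t}|\le C^T\sqrt d$.

The differences $\tilde p_t=p_t-p_t^{\rm GD}$ satisfy $\tilde p_1=A_0$ and
$$\tilde p_{t+1}=(1-x\lambda)\tilde p_t+\sum_{\ell=1}^t\Theta_{\ell t}\,\tilde p_\ell+A_t .$$
So $\|\tilde p_{t+1}\|\le C\max_{\ell\le t}\|\tilde p_\ell\|+C^T\sqrt d\,\varepsilon$. By induction, $\sum_t\|\tilde p_t\|^2\le C^Te^{-C_0T}=o(1)$.

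We have $\|1-p_t^{\rm GD}\|\le\rho^t$, and each fixed moment of $\nu$ is within $o(1)$ of that of $\mu$ (Appendix F). Summing a geometric series,
$$2J=\sum_{t\ge1}\int(1-\eta_0\lambda)^{2t}\,\mathrm d\mu+o(1)=-1+\frac1{2\eta_0}\int\frac{\mathrm d\mu}\lambda+\frac12\int\frac{\mathrm d\mu}{2-\eta_0\lambda}+o(1).$$
The Marchenko–Pastur law satisfies
$$\int\frac{\mathrm d\mu}\lambda=\frac1{1-r},\qquad\int\frac{\mathrm d\mu}{z-\lambda}=\frac{z-1+r-\sqrt{(z-1-r)^2-4r}}{2rz}\quad\text{for }z>(1+\sqrt r)^2 .$$
Thus $\int(2-\eta_0\lambda)^{-1}\mathrm d\mu$ equals $1$ at $\eta_0=1/(1+r)$, and it is smaller for smaller $\eta_0$. Hence $2J\le\frac1{2\eta_0(1-r)}-\frac12+o(1)$.

Since $E_t\le\rho^{2t}$, Lemma 4.3 gives $\sum_{t<T}E_t=1+\sum_{t\ge1}r^t/S_t+o(1)$. Subtracting completes the proof. ∎

## Appendix D. Proof of Stage 2 convergence

### D.1 Proof of Lemma 4.5

Define $B_\infty(x)=\sum_{k\ge0}r^kx^k/S_k$, $\ N_\infty(x)=\sum_{k\ge0}r^kx^{2k}S_{k+1}/S_k$, and $\Phi_\infty=B_\infty^2/N_\infty$.

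**Large $x$.** Fix a constant $K$ with $\rho^K\le1/4$. Let $\bar x=\chi/\sqrt r$, with $\chi<1$ to be chosen. For $x\ge\bar x$, Cauchy–Schwarz and $\sum_{k\ge K}\Delta_k\le E_K$ give
$$\sqrt{\Phi(x)}\le\sqrt{E_K}+\frac{\sum_{k<K}b_kx^k}{\big(\sum_{K\le k<T}N_kx^{2k}\big)^{1/2}}\le\frac14+K\chi^{-K}\sqrt{1-\chi^2}+o(1).$$
For the last step, the fraction decreases in $x$, and we evaluate it at $\bar x$ by Lemma 4.3. Choose the constant $\chi$ so close to $1$ that the bound is below $1/2$ and $\bar x\ge1+c$.

**The interval $[0,\bar x]$.** Apply (4.6) with $e^\delta\chi<1$, and use $b_k\le\sqrt{E_kN_k}$. The terms of $B$ and $N$ are then dominated on $[0,\bar x]$ by a fixed convergent geometric sequence. Each fixed coefficient converges by Lemma 4.3. So $B-B_\infty$ and $N-N_\infty$ are $o(1)$ in $C^2[0,\bar x]$, and the bounds on $B,N,B',N'$ follow. Since $S_{k+1}\eta_0^{k+1}\le1$,
$$2\eta_0B_\infty(\eta_0)-\eta_0^2N_\infty(\eta_0)=\sum_{k\ge0}\frac{r^k\eta_0^{k+1}}{S_k}\big(2-S_{k+1}\eta_0^{k+1}\big)\ge\eta_0 .$$
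This proves (i).

By Lemma F.1, $\Phi_\infty'$ has exactly one zero in $[0,\bar x]$. The zero lies in $(1/(1+r),1)$, and $\Phi_\infty''<0$ there. All these functions are jointly continuous in $(r,x)$, and $r$ ranges over a compact set. So $\Phi_\infty''\le-c$ on a neighborhood of the zero of fixed radius, and $|\Phi_\infty'|\ge c$ outside it. Both bounds pass to $\Phi$, and the zero moves by $o(1)$. This proves (ii).

**Negative $x$.** For $x\ge0$ we have $N(-x)=N(x)$ and $|B(-x)|\le B(x)-2\min\{1,b_1x\}$. If $x\in[x^\star/2,\bar x]$, this gives $\Phi(-x)\le\Phi(x)-c$. For the other $x\ge0$, $\Phi(-x)\le\Phi(x)\le\Phi(x^\star)-c$. ∎

### D.2 Proof of Lemma 4.6

Put $\tilde\Theta_{\ell t}=\Theta_{\ell t}+\mathbf 1\{\ell=1\}\,\theta_t/\theta$. For $t\ge1$, (4.1) becomes
$$\sum_{\ell=1}^t\tilde\Theta_{\ell t}\,p_\ell=p_{t+1}-(1-x\lambda)p_t.\tag{D.1}$$
Since $J\le C$, we have $\theta\le C$ and $\|p_t\|_{\rm co}\le C^T$. The coefficient matrix of $p_1,\dots,p_t$ is triangular, with diagonal entries of size at least $c^T$. By Cramer's rule its inverse has norm at most $e^{CT^2}$. Hence (D.1) determines $\tilde\Theta$ smoothly from $(\theta,x,(f_t)_t)$, and $\|\tilde\Theta\|_F\le e^{CT^2}$.

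Take a variation with $(\delta\theta)^2+(\delta x)^2+\sum_t\|\delta f_t\|^2\le1$. Then $\|\delta p_t\|\le C^T$, and differentiating (D.1) gives $\|\delta\tilde\Theta\|_F\le e^{CT^2}$. The variation is realized in the raw parameters by
$$\delta\mathbf a=\frac{\delta\theta}\theta\,\mathbf a,\qquad\delta u=-\frac{\delta x}v,\qquad\delta(\mathbf W_{55})_{\ell t}=\frac{\delta\tilde\Theta_{\ell t}}h .$$
Here the change in $\mathbf a$ preserves every ratio $\theta_t/\theta$. By (4.3), $v^2\ge c$. So this direction has length at most $C\bar a|\delta\theta|+C|\delta x|+\omega$.

Now differentiate (4.8) in three unit directions.

- For $\delta f_t=f_t/\sqrt{U_1}$, we get $\delta J=\sqrt{U_1}$.
- For $\delta\theta=1$, we get $|\delta J|=|N\theta-B|\ge\sqrt{U_2}$.
- For $\delta x=1$, we get $2\,\delta J=-\Phi'(x)+O(\sqrt{U_2})$, and $|\Phi'(x)|\ge c\sqrt{U_3}$ by Lemma 4.5(ii).

In each case $|\delta J|$ is at most $g$ times the length of the direction. The lemma follows after enlarging the constant in $\omega$. ∎

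### D.3 Convergence part of Theorem 3.4

**Lemma D.1.** Consider a time interval starting at $s_1$ on which $J\le C$. Let $D$ be the length travelled since $s_1$, and let $K>0$.

(i) If $(K+CD)g\ge c$ throughout, then $D\le C'K$, and the interval has duration at most $C'K^2$.

(ii) If $(K+CD)g\ge\sqrt{J-J^\star}$ throughout, then $D\le C'K$ and $J-J^\star\le C'e^{-(s-s_1)/(C'K^2)}$.

Here $C'$ depends only on $c$ and $C$.

*Proof.* We have $(\log(K+CD))'=Cg/(K+CD)$. In case (i) this is at most $Cg^2/c=-CJ'/c$. In case (ii) it is at most $Cg^2/\sqrt{J-J^\star}=-2C(\sqrt{J-J^\star})'$, unless $J=J^\star$ and the flow is stationary. Integration gives $D\le C'K$. Insert this into the hypothesis and use $J'=-g^2$. ∎

The first conclusion of Theorem 3.4 follows from Lemma 4.4(i), because $\Lambda_1\le\Lambda$. For the second, we start from the point in Lemma 4.4(ii) and follow three phases. Throughout, $J\le C$ and $Y$ is nondecreasing.

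**Phase 1: reaching $Y\ge\zeta/2$.** In cases (a) and (b) this holds from the start. Consider case (c). By Lemma 4.5(i), $2\theta B-\theta^2N\ge3\zeta/4$ for $(\theta,x)$ in a neighborhood of $(\eta_0,\eta_0)$ of constant radius. While the flow is in this neighborhood and $Y\le\zeta/2$, (4.8) gives $U_1\ge\zeta/4$. Lemmas 4.6 and D.1(i) bound the length of this period by $C\omega$ and its duration by $C\omega^2=o(1)$.

Since $|v|,|u|,\bar a\le C$, the parameters $\theta$ and $x$ move by at most
$$C\sqrt d\,\omega=Ce^{CT^2}/v_{33}(0)=o(1).$$
So the flow cannot leave the neighborhood first. It reaches $Y\ge\zeta/2$ with $\theta>0$, $x=\eta_0+o(1)$ and $\bar a=o(1)$.

**Phase 2: reaching $Y\ge\Phi(0)+c$.** In case (a) this holds from the start, because $\Phi(0)=1/(1+r)+o(1)$. Consider cases (b) and (c). By Lemma 4.5(ii), there is a small constant $c_1$ with $\Phi(x)\ge\Phi(0)+2c_1$ for $|x-\eta_0|\le c_1$.

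While $x$ is in this interval, $2\theta B\ge Y\ge\zeta/2$ gives $\theta\ge c$. While also $Y\le\Phi(0)+c_1$, we have $U_1+U_2\ge c_1$. Since $\bar a\le\bar a(s_1)+D$, Lemmas 4.6 and D.1(i) apply with $K=\omega+C\bar a(s_1)=o(1)$. So this period has length and duration $o(1)$, and $x$ moves by $o(1)$. The period therefore ends with $Y\ge\Phi(0)+c_1$.

**Phase 3: exponential convergence.** From now on, $\Phi(x)\ge Y\ge\Phi(0)+c$. By continuity and Lemma 4.5, $x$ stays in $[c,\bar x]$. Then $2\theta B\ge Y$ keeps $\theta\ge c$. Lemmas 4.6 and D.1(ii) apply for all later times, with
$$K=\omega+C\bar a(s_1)+C\le C\sqrt\Lambda .$$
So the trajectory has finite length and converges. The first two phases last $o(1)$, and therefore
$$J-J^\star\le C\exp\Big(-\frac{c(\tau-\tau_1)}{T\Lambda}\Big)\qquad(\tau\ge\tau_1).\tag{D.2}$$
Multiplying by $d/T$ gives the second conclusion. ∎

## Appendix E. Comparison with the Heavy-Ball method

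### E.1 Completion of the proof of Theorem 3.4

By (4.9) and Lemma 4.5, every point of $\mathcal M$ at which $J-J^\star$ is below a small constant satisfies
$$c\le\theta\le C,\qquad c\le x\le1-c.\tag{E.1}$$
Apply (4.6) with $\delta$ small compared with the gap between $x$ and $1$. Then (4.7) gives
$$\mathrm{err}_t\le Ce^{-ct}+C^T(J-J^\star).$$
The third conclusion now follows from (D.2). ∎

### E.2 Proof of Theorem 3.5(i)

**Minimizers.** Since all $b_k$ are positive, $\Phi'(0)>0$, and $\Phi(-x)<\Phi(x)$ for $x>0$. Also $\Phi(\infty)=\Delta_{T-1}\le E_1=1-1/N_0<\Phi(0)$. By (4.8), minimizers exist, and each has $x>0$, $\theta=B/N$ and $U_1=0$.

At a minimizer, $2\theta B-\theta^2N\ge1/N_0$. The terms with $k\ge1$ contribute at most $\sum_{k\ge1}\Delta_k\le1-1/N_0$. Hence $(1-\theta N_0)^2\le N_0-1\le1-c$, so $c\le\theta\le C$. Stationarity in $x$ gives
$$\sum_{k=1}^{T-1}kN_kx^{2k}=\frac1\theta\sum_{k=1}^{T-1}kb_kx^k\ge cx.\tag{E.2}$$

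**High-degree estimates.** Let $\alpha=(n-d-1)/2$. The eigenvalues of $\mathbf S$ have joint density proportional to $\prod_i\lambda_i^\alpha e^{-n\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$ (see Dumitriu and Edelman, 2002). Integrating out all but one shows that $\nu$ has density
$$\varrho(\lambda)=Z\,\lambda^\alpha e^{-n\lambda/2}\,\mathbb E|\det(\lambda\mathbf I-\mathbf S')| .$$
Here $n\mathbf S'$ is a Wishart matrix of size $d-1$ with $n-1$ samples.

By the Gaussian bounds recalled in Appendix F, the expectation is at most $C^d(1+\lambda)^d$, and it is at least $1/2$ for $\lambda\ge6$. Also $(1+\lambda)^{\alpha+d+2}\le C^de^{n\lambda/20}$. Normalization then gives $C^{-d}\le Z\le C^d$, and so
$$\varrho\ge C^{-d}e^{-n\lambda/2}\ \text{ on }[6,\infty),\qquad\lambda^2\varrho\le C^de^{-0.45n\lambda},\qquad\varrho\le C^d\lambda^\alpha e^{-0.45n\lambda}.$$

We use two extremal properties of Laguerre polynomials (Szegő, 1975, Sections 3.1 and 5.1):
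$$\min_{f\text{ monic},\ \deg f=k}\int_0^\infty f^2e^{-\lambda}\,\mathrm d\lambda=(k!)^2,\qquad\min_{f(0)=1,\ \deg f\le k}\int_0^\infty f^2\lambda^\alpha e^{-\lambda}\,\mathrm d\lambda=\frac{\Gamma(\alpha+1)}{\binom{k+\alpha+1}k}.$$
The number $N_k$ is the minimum of $\int\lambda^2f^2\varrho$ over monic $f$ of degree $k$. After translating and rescaling, we obtain
$$C^{-d}\frac{(k!)^2}{(0.5n)^{2k}}\le N_k\le C^d\frac{(k!)^2}{(0.45n)^{2k}},\qquad E_k\le C^d\Big(\frac jk\Big)^j,\quad j=\lfloor\alpha\rfloor+1 .$$
Since $j\asymp d$, Stirling's formula gives a constant $M$ such that, for $k\ge Md$,
$$\Big(\frac{1.9k}{en}\Big)^{2k}\le N_k\le\Big(\frac{2.3k}{en}\Big)^{2k},\qquad E_k\le\Big(\frac{Md}k\Big)^{cd}.\tag{E.3}$$
For every fixed $K$ we also have
$$C_K^{-k}\le N_k\le C_K^k\qquad(1\le k\le Kd).\tag{E.4}$$
Indeed, use (4.5) when $k\le d/C$ and the factorial bounds otherwise.

**The upper bound on $T$.** Suppose that $T\ge Kd$ for a large $K\ge4M$, and that a minimizer is $1$-accurate. Then $\theta^2x^{2T-2}N_{T-1}\le1$, so (E.3) gives $xT/(en)\le0.55$. In particular $x\le C/K$. Split the left side of (E.2) into three parts.

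- The terms with $k\le Md$ sum to at most $Cx^2$, by (E.4).
- The terms with $k>Md$ and $2.3kx/(en)\le0.7$ sum to at most $Cx^2\sum_kk^3\,0.7^{2k-2}\le Cx^2$.
- Any remaining term has $k\ge T/2$, and it can exist only if $x\ge cd/T$. Accuracy gives $N_kx^{2k}\le CE_k$. These terms sum to at most $CT^2(2Md/T)^{cd}\le C(d/T)^2d^22^{-cd}\le Cx^2$.

Thus $cx\le Cx^2$, with constants that do not depend on $K$. This contradicts $x\le C/K$ for large $K$.

**The lower bound on $T$.** We now know that $T\le Cd$. So (E.4) applies to all terms of (E.2), which forces $x\ge c$. Hence $\epsilon\ge\mathrm{err}_{T-1}\ge\theta^2x^{2T-2}N_{T-1}\ge C^{-T}$. ∎

### E.3 Proof of Theorem 3.5(ii)

We have $J-J^\star\le\epsilon T/d\le\epsilon$, so (E.1) holds. Then (4.6) and (4.7) give $\epsilon\ge\mathrm{err}_{T-1}\ge C^{-T}$, that is, $T\ge c\log(1/\epsilon)$.

**Choice of a step.** Put $l_k=b_k/N_k$, so that $p_{k+1}^\star-p_k^\star=l_kq_k$ and $l_k^2=\Delta_k/N_k$. By (4.6), $|\log l_k|\le\delta k+C_\delta$ for any fixed $\delta>0$. Consider the geometric mean of $l_{t-1}/l_{t-2}$ over $3T/4\le t<T$. It is at least $1-O(\delta)-o(1)$. Since $x\le1-c$, some $t$ in this range satisfies
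$$1-x\,l_{t-2}/l_{t-1}\ge c.\tag{E.5}$$
Fix this $t$, and let $k_0=\lceil T/2\rceil$.

**An almost missing direction.** Choose a unit polynomial $z\in\mathcal P_t$ orthogonal to every $p_\ell$ with $1\le\ell\le t$ and $\ell\ne k_0+1$. The polynomials $p_1,\dots,p_{k_0}$ span $\mathcal P_{k_0}$, so
$$z=\sum_{k=k_0}^{t-1}z_k\,\frac{q_k}{\sqrt{N_k}} .$$
Put $Z_j=(\sum_{k\le j}z_k^2)^{1/2}$ and $F_j=p_{j+1}-p_j^\star\in\mathcal P_{j+1}$. Accuracy means that $\|F_j\|\le\sqrt{\epsilon E_j}$ for $k_0\le j<T$. It follows that
$$|\langle z,p_j^\star\rangle|\le\sqrt{\epsilon E_j}\,Z_j\qquad(k_0\le j\le t-1).\tag{E.6}$$
Indeed, the left side vanishes for $j=k_0$, and it equals $|\langle z,F_j\rangle|$ for the other $j$.

Subtracting consecutive inner products in (E.6) gives $\sqrt{\Delta_j}\,|z_j|\le2\sqrt{\epsilon E_j}\,Z_{j+1}$. By (4.6), there is a constant $C_1$ with
$$Z_j^2\le Z_{j-1}^2+C_1\epsilon Z_{j+1}^2\qquad(k_0\le j\le t-2).$$
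We may assume $4C_1\epsilon\le1$. Starting from $Z_{k_0-1}=0$, induction gives $Z_j^2\le2C_1\epsilon Z_{j+1}^2$. Hence $Z_{t-2}\le C\sqrt\epsilon$, $|z_{t-1}|\ge1/2$, and
$$|\langle z,p_{k_0+1}\rangle|=|\langle z,F_{k_0}\rangle|\le Z_{k_0}\le(C\sqrt\epsilon)^{T/4-2}.\tag{E.7}$$

**The next step needs this direction.** Pair (4.1) with $z$. Since $z$ is orthogonal to $\lambda$ and to $p_t$,
$$\Theta_{k_0+1,t}\,\langle z,p_{k_0+1}\rangle=\langle z,p_{t+1}\rangle+x\langle z,\lambda p_t\rangle.\tag{E.8}$$
We expand the right side using
$$p_{t+1}=p_{t-1}^\star+l_{t-1}q_{t-1}+F_t,\qquad\lambda p_t=\lambda-\lambda(1-p_{t-1}^\star)+\lambda F_{t-1}.$$
Comparing leading coefficients shows that $\lambda(1-p_{t-1}^\star)$ is $l_{t-2}q_{t-1}$ plus its projection onto $\mathcal P_{t-1}$. By (4.5), this projection has norm at most $C\sqrt{E_{t-1}}$. Using (E.6) and $Z_{t-2}\le C\sqrt\epsilon$, the right side of (E.8) equals
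$$z_{t-1}\sqrt{\Delta_{t-1}}\Big(1-\frac{x\,l_{t-2}}{l_{t-1}}\Big)+O\big(\sqrt{\epsilon E_{t-1}}\big).$$
By (E.5) and (4.6), its absolute value is at least $c\sqrt{E_{t-1}}\ge C^{-T}$. With (E.7), for small $\epsilon$,
$$2\|\mathbf V\|_2\|\mathbf W\|_F\ge2|h|\,\|\mathbf m\|\ge|\Theta_{k_0+1,t}|\ge C^{-T}(C\sqrt\epsilon)^{2-T/4}\ge\epsilon^{-T/10}.$$

**Training time.** Both stages start with normalized loss at most $C$, by Appendix B and Lemma 4.4(ii). So the length travelled by time $\tau$ is at most $C\sqrt\tau$, and $\|\mathbf m\|^2\le Cd\tau$. By (4.2) and $d\le C\kappa$,
$$h^2\|\mathbf m\|^2\le C\tau(\kappa+d\tau)\le C(\kappa\tau+\kappa^2\tau^2).$$
Therefore $\kappa\tau\ge c\,\epsilon^{-T/10}\ge\exp(c\log^2(1/\epsilon))$. ∎

## Appendix F. Supporting lemmas

### F.1 Proof of Lemma 4.1

Both losses are nonnegative polynomials in the parameters. The length travelled in finite time is finite, so the flows exist globally and are unique.

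For an orthogonal $\mathbf U$, conjugate $\mathbf V$ and $\mathbf W$ by $\mathrm{diag}(\mathbf U,1,\mathbf U,1,\mathbf I_T)$. This isometry preserves both losses, the frozen block and the initialization. By uniqueness it fixes the trajectory. Hence blocks with both indices in $\{1,3\}$ are multiples of $\mathbf I_d$, and blocks with exactly one such index vanish. The blocks $\mathbf V_{ij}$ with $i\ne3$ and $\mathbf W_{ij}$ with $j\le2$ do not affect the output, so they stay zero. Thus the trajectory lies in $\mathcal M$, where block multiplication gives (4.1).

The losses are invariant under $(v,u,\mathbf a)\mapsto(kv,u/k,\mathbf a/k)$ and under $(h,\mathbf m)\mapsto(kh,\mathbf m/k)$. Differentiating at $k=1$ shows that $dv^2-du^2-\|\mathbf a\|^2$ and $dh^2-\|\mathbf m\|^2$ are conserved. This is (4.2). Then (4.3) follows, using $a_t^2\le2\|\mathbf a\|^2$. ∎

### F.2 Proof of Lemma 4.2

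We use two published facts.

- **Extreme eigenvalues** (Davidson and Szarek, 2001). Each of the events $\lambda_{\max}(\mathbf S)^{1/2}>1+\sqrt r+z$ and $\lambda_{\min}(\mathbf S)^{1/2}<1-\sqrt r-z$ has probability at most $e^{-nz^2/2}$. Consequently $\mathbb E(1+\|\mathbf S\|)^k\le(C(1+k/d))^k$.
- **Bidiagonal model** (Silverstein, 1985; Dumitriu and Edelman, 2002). An orthogonal change of basis fixing the first coordinate vector $\mathbf b$ turns $\mathbf S$ into $\mathbf H=\mathbf L\mathbf L^\top$. Here $\mathbf L$ is lower bidiagonal, with independent entries $\sqrt n\,L_{jj}\sim\chi_{n-j+1}$ and $\sqrt n\,L_{j+1,j}\sim\chi_{d-j}$.

By rotation invariance, $\|f\|^2=\mathbb E\|f(\mathbf H)\mathbf b\|^2$. The Jacobi matrix $\mathbf H_\mu$ of $\mu$ has diagonal $1,1+r,1+r,\dots$ and off-diagonal $\sqrt r$. Each fixed entry of $\mathbf H-\mathbf H_\mu$ tends to zero in every $L^p$. So each fixed moment of $\nu$ is within $o(1)$ of that of $\mu$.

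**A growth bound.** Let $I$ be the $\delta'$-neighborhood of the support of $\mu$. Suppose that the first $t+1$ rows of a Jacobi matrix are entrywise within $\delta'$ of $\mathbf H_\mu$. We claim that, for small $\delta'=\delta'(\delta)$, its orthonormal polynomials satisfy
$$|\psi_j(\lambda)|\le C_\delta e^{\delta j/4}\qquad(\lambda\in I,\ j\le t).\tag{F.1}$$
For $\mathbf H_\mu$ and $\lambda$ in the support, every step of the three-term recurrence after the first has transfer matrix
$$\begin{pmatrix}2\cos\vartheta&-1\\1&0\end{pmatrix},\qquad2\cos\vartheta=\frac{\lambda-1-r}{\sqrt r}.$$
The entries of its $k$-th power are Chebyshev polynomials of the second kind, so that power has norm at most $2k+2$. Fix $k$ with $2k+3\le e^{\delta k/4}$. For small $\delta'$, every product of $k$ consecutive perturbed transfer matrices has norm at most $2k+3$. Multiplying such blocks gives (F.1).

**The lower bound in (4.4).** Let $t\le d/C_\delta$. By chi-square concentration and a union bound, $\mathbf H$ satisfies the hypothesis of (F.1) with probability at least $1/2$. On this event write $f=\sum_jc_j\psi_j$. Then $\|f(\mathbf H)\mathbf b\|^2=\sum_jc_j^2$, while $\|f\|_\mu^2\le C_\delta(t+1)e^{\delta t/2}\sum_jc_j^2$. Taking expectations proves the bound.

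**The upper bound in (4.4).** Expand $f$ in the orthonormal polynomials of $\mu$. By (F.1), $f^2\le C_\delta e^{\delta t}\|f\|_\mu^2$ on $I$. The recurrence also gives $|f(\lambda)|\le(C(1+\lambda))^t\|f\|_\mu$ for all $\lambda\ge0$. By Cauchy–Schwarz and the bounds on extreme eigenvalues,
$$\int_{I^c}(1+\lambda)^2f^2\,\mathrm d\nu\le C^te^{-c_\delta d}\,\|f\|_\mu^2.\tag{F.2}$$
For $t\le d/C_\delta$ with $C_\delta$ large, this proves the bound.

**Proof of (4.5).** The $j$-th orthonormal polynomial of $\mu$ has coefficient norm at most $C^j$, and $\|\lambda^j\|_\mu\le4^j$. Together with (4.4), this gives the first claim.

On the support of $\mu$,
$$\zeta(1-\sqrt r)^2\le\eta_0\lambda\le2-\frac{(1-\sqrt r)^2}{1+r}.$$
So $|1-\eta_0\lambda|\le1-c$ on $I$ if $\delta'$ is small. By (F.2) and the lower bound in (4.4), the contribution of $I^c$ to $\|(1-\eta_0\lambda)f\|^2$ is at most $e^{-cd}\|f\|^2$ when $t\le d/C$. This gives the second claim, and the third follows from it. ∎

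### F.3 Proof of Lemma 4.3

The polynomials $R_t=1-p_t^\star$ satisfy $R_t(0)=1$ and $R_t\perp\mathcal P_t$. So they are the orthogonal polynomials of the measure $\lambda\,\mathrm d\nu$. With this normalization, their three-term recurrence has the form
$$R_{t+1}=(1+\beta_t-\alpha_t\lambda)R_t-\beta_tR_{t-1},\qquad\beta_0=0 .$$
This is a Heavy-Ball iteration, and it is the unique best choice at each step separately. Hence $\mathbf w^{\rm HB}_t=p_t^\star(\mathbf S)\mathbf w^\star$, as in Pedregosa and Scieur (2020).

Let $\pi_t$ be the monic orthogonal polynomials of $\nu$. Their zeros are positive, so
$$q_t=(-1)^t\pi_{t+1}+|\pi_{t+1}(0)|\,R_t,\qquad b_t=|\pi_{t+1}(0)|\,E_t>0 .$$
For $\mu$ in place of $\nu$, the matrix $\mathbf H_\mu$ gives $|\pi_j(0)|=1$ and $\|\pi_j\|_\mu^2=r^j$. In that case $E_t=b_t=(\sum_{j\le t}r^{-j})^{-1}=r^t/S_t$, and $N_t=r^{t+1}+E_t=r^tS_{t+1}/S_t$.

For fixed $t$, these quantities are continuous functions of finitely many moments, which gives the limits. Each of $E_t$ and $N_t$ is the minimum of a squared norm over a set that does not depend on the measure. So (4.4) gives the first part of (4.6). Finally, $E_{t+1}\le\|(1-\eta_0\lambda)R_t\|^2\le\rho^2E_t$. ∎

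### F.4 The limiting landscape

**Lemma F.1.** For every $r\in(0,1)$, the function $\Phi_\infty$ has exactly one critical point in $[0,r^{-1/2})$. It lies in $(1/(1+r),1)$, and $\Phi_\infty''<0$ there.

*Proof.* Clearly $\Phi_\infty'(0)>0$. For $x>0$, regard the terms of $B_\infty(x)$ and of $N_\infty(x)$ as weights on $k\ge0$. Let $M_B,M_N$ be the two means of $k$. Let $\hat M_B,\hat M_N$ be the means after each weight is multiplied by $k$. We will use repeatedly that multiplying weights by an increasing sequence raises the mean, and that a decreasing sequence lowers it.

As a function of $\log x$, the function $\log\Phi_\infty$ has first derivative $2(M_B-M_N)$ and second derivative $2\mathrm{Var}_B-4\mathrm{Var}_N$. The ratio of the $N$-weight to the $B$-weight is $S_{k+1}x^k$. It strictly decreases in $k$ if $x\le1/(1+r)$, and strictly increases if $x\ge1$. So critical points exist, and all of them lie in $(1/(1+r),1)$.

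At a critical point $M_B=M_N$, and the second derivative equals $2M_N(\hat M_B+M_N-2\hat M_N)$. It suffices to prove that
$$\hat M_B+M_N<2\hat M_N.\tag{F.3}$$
Then every critical point is a nondegenerate maximum, so there is only one.

Write $r=e^{-2z}$, $y=x\sqrt r\in(0,1)$, and $\gamma_j=\sinh(jz)/(jz)$. The sequence $\gamma_j$ is increasing. It is also log-convex, because $(\log(\sinh w/w))''=w^{-2}-\sinh^{-2}w>0$. The $B$-weights and the $N$-weights are proportional to
$$\frac{y^k}{(k+1)\gamma_{k+1}}\qquad\text{and}\qquad\frac{(k+2)\gamma_{k+2}}{(k+1)\gamma_{k+1}}\,y^{2k}.$$

First, remove the decreasing factor $1/\gamma_{k+1}$ from the $B$-weights. Since
$$(1-y)\sum_{k\ge1}\frac{k\,y^k}{k+1}=\sum_{k\ge1}\frac{y^k}{k(k+1)}\ge\frac y2+\frac{y^2}6+\frac{y^3}{12},$$
we obtain
$$\hat M_B+1\le\frac{\sum_kky^k}{\sum_kky^k/(k+1)}\le\frac{12}{(1-y)(6+2y+y^2)}.$$
Second, $S_{k+1}/S_k=r+1/S_k$ decreases, so $M_N\le y^2/(1-y^2)$. Third, $k$ times the $N$-weight is proportional to $(k+1)y^{2k}$ times the increasing factor $\frac{k(k+2)}{(k+1)^2}\frac{\gamma_{k+2}}{\gamma_{k+1}}$. Hence
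$$\hat M_N\ge\frac{\sum_{k\ge1}k(k+1)y^{2k}}{\sum_{k\ge1}(k+1)y^{2k}}=\frac2{(1-y^2)(2-y^2)}.$$

After multiplying by $1-y^2$, (F.3) follows from
$$\frac{12(1+y)}{6+2y+y^2}<1-2y^2+\frac4{2-y^2}.$$
This is equivalent to
$$12-12y-12y^2+(2y^3+7y^4+4y^5+2y^6)>0 .$$
The bracket is convex in $y^2$. Its tangent line at $y^2=0.64$ shows that it is at least $18.9y^2-6.4$. The left side is therefore at least $5.6-12y+6.9y^2$, which is positive because $12^2<4\cdot5.6\cdot6.9$. ∎
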